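# COVARIANCE ORDERING FOR REVERSIBLE MARKOV CHAINS: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $P$ and $Q$ be Markov kernels on a general state space, reversible with respect to the same distribution. It is known that $P$ gives an asymptotic variance no larger than $Q$ does, for every square-integrable function, if and only if $Q-P$ is a positive operator. A short proof is given, starting from the definition of the asymptotic variance as the limit of the normalized variances of partial sums. It consists of a telescoping sum, an induction and a completed square, and uses no spectral theory and no inverse operator. Periodic chains and infinite variances need no separate treatment. The method also applies to reversible continuous time chains with bounded generators.

*Key words and phrases:* Asymptotic variance, covariance ordering, efficiency ordering, MCMC, reversibility.

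## 1. Introduction

In Markov chain Monte Carlo (MCMC), the mean of a function $f$ under a distribution $\pi$ is estimated by $S_n/n$, where $S_n=f(X_1)+\cdots+f(X_n)$ and $X_1,X_2,\ldots$ is a Markov chain with kernel $P$, stationary with respect to $\pi$. The precision of the estimator is measured by the asymptotic variance

$$v(f,P)=\lim_{n\to\infty}\frac1n\operatorname{Var}(S_n)\in[0,\infty]. \tag{1.1}$$

One run usually serves many functions, so it is natural to ask when $v(f,P)\le v(f,Q)$ holds for all $f$ at once. For reversible kernels, Peskun (1973) and Tierney (1998) gave a sufficient condition. The exact condition is that $Q-P$ be a positive operator. This result of Mira and Geyer (1999) is the main theorem, Theorem 6, of Mira and Leisen (2009).

The proof of Mira and Leisen uses Löwner's theorem, a regularization of $I-P$, and unbounded operator square roots. Neal and Rosenthal (2025) gave a linear algebra proof for finite state spaces. Salmon and Rosenthal (2026) simplified the general case, combining the spectral representation of $v$, the reversal of operator order under inversion, and a limit of the resolvents $(I-\eta P)^{-1}$. The shortest route we know goes through the variational formula

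$$v(f,P)=\sup_g\,\big\{4\langle f,g\rangle-2\langle g,g-Pg\rangle-\|f\|^2\big\}, \tag{1.2}$$

whose use for comparing chains goes back to Caracciolo, Pelissetto and Sokal (1990); see also Andrieu and Vihola (2016) and Sherlock (2018). On that route the difficulty lies in (1.2) itself, since $I-P$ need not be invertible and the autocovariances need not be summable. The general derivations known to us first express (1.1) by a spectral integral or a limit of resolvents, and then approximate the solution of the Poisson equation. The closest is that of Huang and Mao (2020, Theorem 1.3), who start from the spectral integral and pass to the semigroup $e^{t(P-I)}$.

In Section 2 we remove both steps, by bounding $\operatorname{Var}(S_n)$ from below and from above for each fixed $n$. The bounds give the existence of the limit (1.1), the formula (1.2), and the theorem, without appeal to any earlier result. The theorem and the formula are known. What is new, to our knowledge, is this derivation. In Section 3 we carry it over to continuous time.

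Mira and Leisen introduce $v$ as the variance in the Central Limit Theorem (CLT), infinite when the CLT fails, and identify it with the usual asymptotic variance in the course of their proof. We work with (1.1), as Neal, Rosenthal and Salmon do. The Appendix, which is not used elsewhere, checks that the two definitions agree for irreducible reversible chains. The theorem therefore holds under either definition.

## 2. Ordering in Discrete Time

Let $\pi$ be a probability distribution on an arbitrary measurable space. We write $L_0^2(\pi)$ for the real square-integrable functions of mean zero, with $\langle f,g\rangle=\int fg\,d\pi$ and $\|f\|^2=\langle f,f\rangle$. Centering $f$ does not change (1.1), so all functions are taken in $L_0^2(\pi)$.

A kernel $P$ reversible with respect to $\pi$ acts on $L_0^2(\pi)$ as a self-adjoint contraction, and its stationary chain satisfies

$$\mathbb E[h(X_j)\mid X_i]=(P^{|i-j|}h)(X_i) \tag{2.1}$$

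for $j\ge i$ and, by reversibility, also for $j<i$. Nothing else about the chain is needed.

**Definition 1.** We write $P\succeq_E Q$ (efficiency ordering) if $v(f,P)\le v(f,Q)$ for all $f\in L_0^2(\pi)$. We write $P\succeq_C Q$ (covariance ordering) if $\langle g,(Q-P)g\rangle\ge0$ for all $g\in L_0^2(\pi)$.

### 2.1. Equivalence of the two orderings

**Theorem 1.** *Let $P$ and $Q$ be reversible with respect to $\pi$. Then the limits (1.1) exist in $[0,\infty]$, and $P\succeq_E Q$ if and only if $P\succeq_C Q$.*

Irreducibility, assumed by Mira and Leisen, plays no role. The proof rests on two lemmas about a single kernel. Put $m_n(f)=\mathbb E[S_n^2]$, with $m_0(f)=0$, and

$$J_P(f,g)=4\langle f,g\rangle-2\langle g,g-Pg\rangle-\|f\|^2,\qquad V(f)=\sup_{g\in L_0^2(\pi)}J_P(f,g).$$

**Lemma 1.** *For all $f,g\in L_0^2(\pi)$ and $n\ge1$, $\;m_n(f)\ge nJ_P(f,g)-4\|g\|^2$.*

**Proof.** Let $a=g-Pg$, $b=g+Pg$, and

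$$Y=Pg(X_1)+a(X_1)+\cdots+a(X_n)+Pg(X_n).$$

Fix $1\le i\le n$. By (2.1), the terms to the right of $a(X_i)$ have, given $X_i$, the conditional mean

$$\sum_{k=1}^{n-i}(P^kg-P^{k+1}g)+P^{n-i+1}g=Pg,$$

evaluated at $X_i$. So do the terms to its left. Hence $\mathbb E[Y\mid X_i]=b(X_i)$ for every $i$, and therefore

$$\mathbb E[S_nY]=n\langle f,b\rangle,\qquad \mathbb E[Y^2]=n\langle a,b\rangle+2\langle Pg,b\rangle .$$

Since $S_n^2\ge2S_nY-Y^2$ and $\langle Pg,b\rangle\le2\|g\|^2$, we get $m_n(f)\ge n\langle 2f-a,b\rangle-4\|g\|^2$. Finally, $b=2g-a$ gives $\langle 2f-a,b\rangle=J_P(f,g)+\|f-a\|^2\ge J_P(f,g)$. ∎

**Lemma 2.** *If $V(f)<\infty$, then $m_n(f)\le\|f\|^2+nV(f)$ for all $n\ge0$.*

**Proof.** We compare what happens to $V$ and to $m_n$ when $f$ is replaced by $Pf$. First, $V\ge0$, because $J_P(f,f/2)=\frac12\langle f,f+Pf\rangle\ge0$. Next,

$$J_P(f,f+g)=\|f\|^2+2\langle f,Pf\rangle+4\langle Pf,g\rangle-2\langle g,g-Pg\rangle=\|f+Pf\|^2+J_P(Pf,g).$$

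Taking the supremum over $g$ gives

$$V(f)=\|f+Pf\|^2+V(Pf). \tag{2.2}$$

By (2.1), $m_n(f)=n\|f\|^2+2\sum_{k=1}^{n-1}(n-k)\langle f,P^kf\rangle$. As $\langle Pf,P^kPf\rangle=\langle f,P^{k+2}f\rangle$, all terms with $k\ge3$ cancel in $m_n(f)-m_{n-2}(Pf)$. For $n\ge2$ this leaves

$$\begin{aligned}m_n(f)-m_{n-2}(Pf)&=n\|f\|^2+2(n-1)\langle f,Pf\rangle+(n-2)\|Pf\|^2\\&=(n-1)\|f+Pf\|^2+\|f\|^2-\|Pf\|^2.\end{aligned} \tag{2.3}$$

The claim is clear for $n=0,1$. For $n\ge2$, apply it inductively to $m_{n-2}(Pf)$. Then (2.3) and (2.2) give

$$m_n(f)\le\|f\|^2+(n-1)\|f+Pf\|^2+(n-2)V(Pf)\le\|f\|^2+nV(f).\qquad∎$$

**Proof of Theorem 1.** By the lemmas, $\limsup m_n(f)/n\le V(f)\le\liminf m_n(f)/n$, whether or not $V(f)$ is finite. Thus the limit (1.1) exists and $v(f,P)=\sup_gJ_P(f,g)$. The same holds for $Q$, and

$$J_Q(f,g)-J_P(f,g)=2\langle g,(Q-P)g\rangle. \tag{2.4}$$

If $P\succeq_C Q$, then $J_P\le J_Q$, and taking suprema gives $P\succeq_E Q$.

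Conversely, let $P\succeq_E Q$, fix $g$, and take $f=g-Qg$. For every $h$ we have $J_Q(f,g+h)=J_Q(f,g)-2\langle h,h-Qh\rangle\le J_Q(f,g)$, so the supremum for $Q$ is attained at $g$. Hence

$$J_P(f,g)\le v(f,P)\le v(f,Q)=J_Q(f,g),$$

and (2.4) yields $\langle g,(Q-P)g\rangle\ge0$. ∎

### 2.2. Connections with earlier arguments

Up to a boundary term, $Y$ is the martingale $\sum_j\{g(X_j)-Pg(X_{j-1})\}$ of Gordin and Lifšic (1978). The boundary term makes $Y$ symmetric in time and the identity $\mathbb E[Y\mid X_i]=b(X_i)$ exact, so no ergodic theorem is required. Advancing two lags at a time, as in Lemma 2, is in the spirit of Geyer (1992), who observed that sums of adjacent autocovariances of a reversible chain, starting at an even lag, are nonnegative.

The direct implication is the standard use of (1.2). The converse completes the square, as Mira and Leisen do in their continuous time Theorem 11. It also exhibits a function for which the efficiency ordering fails, as asked for by Neal and Rosenthal (arXiv version, remark after Theorem 9). Indeed, if $\langle g,(Q-P)g\rangle<0$, then $f=g-Qg$ satisfies

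$$v(f,P)-v(f,Q)\ge2\langle g,(P-Q)g\rangle>0 .$$

Bounds of this type, for regularized variances, appear in Andrieu and Vihola (2016).

## 3. Ordering in Continuous Time

Let $\{X_t\}_{t\ge0}$ be a stationary chain, reversible with respect to $\pi$, whose generator $G$ is bounded on $L_0^2(\pi)$. This is the case when the jump rates are bounded. Then $G$ is self-adjoint, $-G$ is positive, and (2.1) holds with $P_t=e^{tG}$ in place of the powers of $P$. Put

$$S_t=\int_0^tf(X_r)\,dr,\qquad v(f,G)=\lim_{t\to\infty}\frac1t\,\mathbb E[S_t^2],\qquad K_G(f,g)=4\langle f,g\rangle+2\langle g,Gg\rangle,$$

and let $R(G)$ denote the range of $G$.

**Theorem 2.** *Let $G_1$ and $G_2$ be bounded generators, reversible with respect to $\pi$. Then the limits $v(f,G_i)$ exist in $[0,\infty]$, and the following are equivalent.*

1. *$G_2-G_1$ is a positive operator on $L_0^2(\pi)$.*
2. *$v(f,G_1)\le v(f,G_2)$ for all $f\in L_0^2(\pi)$.*
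3. *$v(f,G_1)\le v(f,G_2)$ for all $f\in R(G_2)$.*

**Lemma 3.** *For all $f,g\in L_0^2(\pi)$ and $t>0$, $\;tK_G(f,g)-4\|g\|^2\le\mathbb E[S_t^2]\le t\sup_hK_G(f,h)$.*

**Proof.** Let $Y=g(X_0)-\int_0^tGg(X_r)\,dr+g(X_t)$. Since $P_sg-\int_0^sP_rGg\,dr=g$ for all $s\ge 0$, we have $\mathbb E[Y\mid X_u]=2g(X_u)$ for $0\le u\le t$. Hence $\mathbb E[S_tY]=2t\langle f,g\rangle$ and $\mathbb E[Y^2]=4\|g\|^2-2t\langle g,Gg\rangle$. The lower bound follows from $S_t^2\ge2S_tY-Y^2$.

For the upper bound, let $h_u=\int_0^{u/2}P_rf\,dr$, the test function used by Huang and Mao (2020). Then $Gh_u=P_{u/2}f-f$, so

$$K_G(f,h_u)=2\langle f+P_{u/2}f,h_u\rangle=2\int_0^u\langle f,P_rf\rangle\,dr .$$

The integral of the last expression over $0\le u\le t$ is $\mathbb E[S_t^2]$. ∎

**Proof of Theorem 2.** By Lemma 3, $v(f,G)=\sup_gK_G(f,g)$. Thus (1) implies (2), which contains (3). Assume (3), fix $g$, and take $f=-G_2g$. Since $K_{G_2}(f,g+h)=K_{G_2}(f,g)+2\langle h,G_2h\rangle\le K_{G_2}(f,g)$ for all $h$,

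$$K_{G_1}(f,g)\le v(f,G_1)\le v(f,G_2)=K_{G_2}(f,g).$$

This is $\langle g,(G_2-G_1)g\rangle\ge0$. ∎

An equivalent variational formula is stated for ergodic processes by Huang, Mao and Wang (2021, Theorem 1.4). Theorem 11 of Mira and Leisen tests only functions in $R(G_1)\cap R(G_2)$. Theorem 2 contains its direct half, and contains its converse whenever $R(G_2)\subseteq R(G_1)$, as for irreducible chains on a finite space. We do not claim the converse from the intersection alone. Without a further hypothesis it fails, as $G_1=0\ne G_2$ shows.

## Appendix: The Two Definitions of Asymptotic Variance

**Proposition 1.** *Let $P$ be $\varphi$-irreducible and reversible with respect to $\pi$, let the chain be stationary, and let $f\in L_0^2(\pi)$ and $0\le\sigma^2<\infty$. Then $S_n/\sqrt n\xrightarrow{\mathcal D}N(0,\sigma^2)$ if and only if the limit (1.1) equals $\sigma^2$.*

For aperiodic chains on Polish spaces this follows from Brown, Rosenthal and Zhou (2026, Theorem 2.6) and the Kipnis–Varadhan theorem. The argument below uses a variant of their characteristic-function resolvent and needs neither restriction.

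**Proof.** Irreducibility makes the stationary chain ergodic, so $P$-invariant functions in $L^2(\pi)$ are constant. Kipnis and Varadhan (1986) proved that, for a stationary, ergodic, reversible chain and $f\in L_0^2(\pi)$, a finite limit (1.1) implies the CLT with that variance. It therefore suffices to show that the CLT implies $v(f,P)<\infty$.

Assume the CLT, and put $w=(\sigma^2+\|f\|^2)/2$ and $c=1/(1+w)$. For $0<\theta\le1$ define

$$Z_n=\prod_{j=1}^n\big(1+\theta^2-\mathrm i\theta f(X_j)\big)^{-1},\qquad u(x)=\theta^2\sum_{n\ge1}\mathbb E[Z_n\mid X_1=x].$$

Since $|Z_n|\le(1+\theta^2)^{-n}$, we have $|u|\le1$. The Markov property gives

$$u-Pu=\mathrm i\theta fu+\theta^2(1-u). \tag{A.1}$$

Fix $t>0$, take $n=\lceil t/\theta^2\rceil$, and let $\theta\to0$. As $f$ is square-integrable, $\theta\max_{j\le n}|f(X_j)|\to0$ in probability. By the ergodic theorem, $\theta^2\sum_{j\le n}f(X_j)^2\to t\|f\|^2$. Expanding the logarithm of each factor,

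$$Z_n=\exp\{-t+\mathrm i\theta S_n-t\|f\|^2/2+o_p(1)\},$$

so $\mathbb E Z_n\to e^{-t(1+w)}$ by the CLT. Since $|Z_n|\le2^{-t}$, dominated convergence gives

$$\pi(u)=\int_0^\infty\mathbb E Z_{\lceil t/\theta^2\rceil}\,dt\to c.$$

By (A.1), every weak limit point of $u$ in $L^2(\pi)$ is $P$-invariant, hence equal to $c$. As $|u|\le1$, it follows that $\pi(\psi u)\to c\,\pi(\psi)$ for every integrable $\psi$.

Let $h=\operatorname{Im}u/(c\theta)$. Multiply (A.1) by $\bar u$, integrate, take real parts, and drop the nonnegative contribution of $\operatorname{Re}u$ on the left. This gives

$$\langle h,h-Ph\rangle\le c^{-2}\{\operatorname{Re}\pi(u)-|\pi(u)|^2\}\to w .$$

The imaginary part of (A.1) reads $h-Ph=(f\operatorname{Re}u-\theta\operatorname{Im}u)/c$, so $\langle g,h-Ph\rangle\to\langle f,g\rangle$ for each $g\in L_0^2(\pi)$. Positivity of $I-P$ on $L^2(\pi)$ gives

$$2\langle g,h-Ph\rangle-\langle g,g-Pg\rangle\le\langle h,h-Ph\rangle.$$

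In the limit, $J_P(f,g)\le2w-\|f\|^2=\sigma^2$. By Lemma 2, $v(f,P)\le\sigma^2<\infty$. ∎

## References

Andrieu, C. and Vihola, M. (2016). Establishing some order amongst exact approximations of MCMCs. *Ann. Appl. Probab.* **26**, 2661-2696.

Brown, A., Rosenthal, J. S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

Caracciolo, S., Pelissetto, A. and Sokal, A. D. (1990). Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. *J. Statist. Phys.* **60**, 1-53.

Geyer, C. J. (1992). Practical Markov chain Monte Carlo. *Statist. Sci.* **7**, 473-483.

Gordin, M. I. and Lifšic, B. A. (1978). The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* **19**, 392-394.

Huang, L.-J. and Mao, Y.-H. (2020). Variational formulas of asymptotic variance for general discrete-time Markov chains. arXiv:2012.13895.

Huang, L.-J., Mao, Y.-H. and Wang, T. (2021). Variational principles for asymptotic variance of general Markov processes. arXiv:2106.00324.

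Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun. Math. Phys.* **104**, 1-19.

Mira, A. and Geyer, C. J. (1999). Ordering Monte Carlo Markov chains. Technical Report 632, School of Statistics, University of Minnesota.

Mira, A. and Leisen, F. (2009). Covariance ordering for discrete and continuous time Markov chains. *Statist. Sinica* **19**, 651-666.

Neal, R. M. and Rosenthal, J. S. (2025). Efficiency of reversible MCMC methods: elementary derivations and applications to composite methods. *J. Appl. Probab.* **62**, 188-208. arXiv:2305.18268.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60**, 607-612.

Salmon, G. T. and Rosenthal, J. S. (2026). Comparing the efficiency of general state space reversible MCMC algorithms. *Adv. Appl. Probab.* **58**, 1063-1093. Our description of the proof follows arXiv:2408.04155.

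Sherlock, C. (2018). Reversible Markov chains: variational representations and ordering. arXiv:1809.01903.

Tierney, L. (1998). A note on Metropolis-Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8**, 1-9.
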